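# A Sharp Threshold for Request History Leakage in Constant-Step User Preference Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask how much an uploaded user preference vector reveals about the requests from which it was learned. We consider one pass of online logistic regression with a constant, bounded step size and optional weight decay. The samples are independent and identically distributed, and the content features and their order are public. Two numbers govern the answer: the conditional entropy $H$ of a request label, and the mean rate $\lambda$ at which an update contracts volume. If the features have a bounded density, we prove that the steady-state vector reveals exactly $k\min\{H,\lambda\}$ nats about the last $k$ labels, for every $k$ and in every dimension. For such features and $\lambda>H$, we give a policy that recovers the last $k$ labels, or the whole history, with high probability from $O(k)$ bits of the vector. Its running time is polynomial in $k$ for a fixed, known model. For $\lambda<H$ and any fixed precision, every estimator misses a positive fraction of the recent labels once the history is long. This last result also covers discrete features.**

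***Index Terms*—F-RAN, user preference learning, label reconstruction, equivocation, iterated function systems.**

## I. Introduction

Fog radio access networks (F-RANs) decide what to cache by predicting content popularity. In the policy of Jiang *et al.* [1], which builds on [2], each user fits a logistic model to its own requests and sends the resulting preference vector to a fog access point (F-AP). It is argued in [1] that privacy is protected because the records stay on the device. However, every user trains on the same content library, whose features the F-AP knows. The only secret is one request bit per content. It is therefore natural to ask whether the F-AP can run the training backwards.

Reconstruction from released statistics goes back to [4]. In [5], private bits were recovered from logistic regression coefficients, using at least about as many coefficients as records. In [6], one record was recovered from a fitted generalized linear model by an adversary who knows all the others. An exact logistic fit to $I$ labels also determines a weighted sum of them. Lattice reduction inverts such sums in polynomial time [7], [8], but its guarantees need order $I^2$ bits of precision. On the protective side, contractive iterations were shown in [9] to amplify the privacy of injected noise, and the other records were treated as the noise in [10]. These works do not determine what the last iterate of a noiseless learner reveals.

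Our tools are closer to fractal geometry. In [11], stochastic gradient descent was viewed as an iterated function system, and the dimension of its stationary law was bounded from above. Entropy and Lyapunov exponents were shown to decide absolute continuity for random affine maps of the line in [12], and for affine maps with random translations in [13]. In [14], a dimension formula was proved for sufficiently random diffeomorphisms. The entropy lost through overlaps appears in [15] and [16]. Our lower bound on it follows the same principle as the entropy production inequality of [15]. The maps studied here are nonlinear and non-conformal, and we need a finite-precision decoder as well as a dichotomy.

We study the constant-step learner on independent samples with public features and order, and obtain three results.

1) For features with a bounded density, we find the exact steady-state leakage, namely $\min\{H,\lambda\}$ per label. To our knowledge, this is the first exact leakage formula for the last iterate of a nonlinear learning algorithm without injected noise.
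2) For such features and $\lambda>H$, we recover all $I$ labels from a single vector of fixed dimension. The time is polynomial in $I$ and the precision is $O(I)$ bits. In comparison, the attacks above need order $I$ coefficients, order $I^2$ bits, or all but one of the records.
3) For $\lambda<H$, we prove a finite-precision converse that needs no density. With weight decay, the two results locate a threshold on the number of features.

Section II sets up the model and Section III presents the reconstruction policy. Section IV states the guarantees, Section V evaluates them in examples, and Section VI concludes. Proofs are in the appendices.

## II. System Model

Consider one user and a library of $I$ contents. Content $t$ has a public feature vector $\boldsymbol\chi_t\in\mathbb R^J$ and a private label $y_t\in\{0,1\}$, which equals one if the user requested it. Let $\sigma(x)=1/(1+e^{-x})$. Starting from $\boldsymbol w_0=\boldsymbol 0$, the user processes the contents in their public order:

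$$
\boldsymbol w_t=T_{\boldsymbol\chi_t,y_t}(\boldsymbol w_{t-1}),\qquad 
T_{\boldsymbol\chi,y}(\boldsymbol w)=\theta\boldsymbol w+\eta\big(y-\sigma(\boldsymbol w^T\boldsymbol\chi)\big)\boldsymbol\chi. \tag{1}
$$

Here $\eta$ is the step size and $\theta$ is the weight decay factor. For $\theta=1$, (1) is the FTRL-Proximal learner used in [1], specialized to a constant learning rate and no $\ell_1$ term [3]. Taking $\theta<1$ adds an $\ell_2$ penalty to each sample loss. The user computes (1) exactly and uploads an approximation $\hat{\boldsymbol w}$ of $\boldsymbol w_I$.

*Assumption 1:* The following hold.

1) $0<\theta\le1$ and $0<\eta<4\theta$.
2) The pairs $(\boldsymbol\chi_t,y_t)$, $t\in\mathbb Z$, are independent and identically distributed (i.i.d.).
3) $\|\boldsymbol\chi_t\|\le1$, and $\Sigma=\mathbb E[\boldsymbol\chi_t\boldsymbol\chi_t^T]$ is positive definite.
4) $q(y|\boldsymbol\chi)=\Pr(y_t=y\,|\,\boldsymbol\chi_t=\boldsymbol\chi)\ge q_0>0$ for both values of $y$.

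*Assumption 2:* The feature vector has a density bounded by $p_{\max}$.

The request law $q$ need not be logistic. The F-AP knows $q$, $\theta$, $\eta$ and the features. Constants $C$ and $c$ may depend on the model, including $J$, but not on $I$, $k$ or $\epsilon$ below. We write $\mathsf H$ for Shannon entropy in nats, $h_2$ for binary entropy, and $\mathcal X_t$ for the features up to time $t$.

The Jacobian of $T_{\boldsymbol\chi,y}$ is
$$A(\boldsymbol w,\boldsymbol\chi)=\theta\,\mathrm{Id}-\eta\sigma'(\boldsymbol w^T\boldsymbol\chi)\boldsymbol\chi\boldsymbol\chi^T .$$
Its eigenvalues lie in $[a,\theta]$, where $a=\theta-\eta/4>0$. Thus $T_{\boldsymbol\chi,y}$ is the gradient of a strongly convex function, and it is a $\theta$-Lipschitz diffeomorphism. Its inverse is $a^{-1}$-Lipschitz and has bounded second derivatives. With $\beta=\eta/\theta$, one update contracts log-volume by

$$
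\ell(\boldsymbol w,\boldsymbol\chi)=-\ln\det A=J\ln\frac1\theta-\ln\Big(1-\beta\sigma'(\boldsymbol w^T\boldsymbol\chi)\|\boldsymbol\chi\|^2\Big). \tag{2}
$$

This function is bounded and Lipschitz in $\boldsymbol w$. Lemma 1 below provides a stationary solution $\boldsymbol w_t^*$ of (1), which is the steady state of the learner. We define

$$
H=\mathsf H(y_1|\boldsymbol\chi_1),\qquad \lambda=\mathbb E\,\ell(\boldsymbol w_0^*,\boldsymbol\chi_1). \tag{3}
$$

Our goal is to determine what the F-AP can learn about the last $k$ labels $Y_k=(y_{I-k+1},\dots,y_I)$.

## III. Proposed Reconstruction Policy

### A. Policy Description

Given $\boldsymbol w_t$, each value of $y_t$ yields one candidate for $\boldsymbol w_{t-1}$. When $\lambda>H$, the likely states occupy a set of very small volume. The true candidate lies in this set, whereas the false one is displaced along the random direction $\boldsymbol\chi_t$ and misses it. The policy scores both candidates, keeps the better one, and repeats. It is a windowed tree decoder in the spirit of sequential decoding [17].

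### B. Candidate Scores

Fix a window length $n$ and the probability density $\rho(\boldsymbol v)=c_Je^{-\|\boldsymbol v\|}$. For $t\ge n$, define

$$
Z_t(\boldsymbol v)=\sum_{\bar y_{t-n+1},\dots,\bar y_t\in\{0,1\}}\rho(\boldsymbol v_{t-n})\prod_{s=t-n+1}^{t}q(\bar y_s|\boldsymbol\chi_s)\,e^{\ell(\boldsymbol v_{s-1},\boldsymbol\chi_s)}, \tag{4}
$$

where $\boldsymbol v_t=\boldsymbol v$ and $\boldsymbol v_{s-1}=T^{-1}_{\boldsymbol\chi_s,\bar y_s}(\boldsymbol v_s)$. By a change of variables, $Z_t$ is the density at time $t$ of a learner restarted from $\rho$ at time $t-n$, given the features.

For $0\le t<n$, let $\boldsymbol w_t(\bar y)$ be the output of (1) under the labels $\bar y$, and define

$$
Z_t(\boldsymbol v)=2^{-t}\sum_{\bar y\in\{0,1\}^t}e^{2nJ}\rho\big(e^{2n}(\boldsymbol v-\boldsymbol w_t(\bar y))\big). \tag{5}
$$

In both cases, $Z_t$ depends only on $\mathcal X_t$ and integrates to one.

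**Algorithm 1** Backward Request Reconstruction

1. Set $\hat{\boldsymbol v}_I=\hat{\boldsymbol w}$.
2. For $t=I,I-1,\dots,I-k+1$:
   - choose $\hat y_t\in\{0,1\}$ to maximize $Z_{t-1}\big(T^{-1}_{\boldsymbol\chi_t,y}(\hat{\boldsymbol v}_t)\big)$ over $y$;
   - set $\hat{\boldsymbol v}_{t-1}=T^{-1}_{\boldsymbol\chi_t,\hat y_t}(\hat{\boldsymbol v}_t)$.
3. Output $\hat y_{I-k+1},\dots,\hat y_I$.

### C. Computational Complexity

We count real arithmetic operations and evaluations of $q$, elementary functions and $T^{-1}$. Evaluating $T^{-1}$ amounts to solving one monotone scalar equation. Algorithm 1 uses $O(Jkn2^n)$ operations, and a window logarithmic in $k$ will suffice.

## IV. Performance Analysis

We first show that the learner forgets its starting point. The arguments are standard for iterated random functions [18] and drift conditions [19]. Let $\ell_s=\ell(\boldsymbol w_{s-1},\boldsymbol\chi_s)$ and $\iota_s=-\ln q(y_s|\boldsymbol\chi_s)$.

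*Lemma 1:* Under Assumption 1, the following hold.

1) For some $\kappa>0$, a trajectory started at $\boldsymbol v$ satisfies $\mathbb Ee^{\kappa\|\boldsymbol w_t\|}\le Ce^{\kappa\|\boldsymbol v\|}$ for all $t\ge0$.
2) Recursion (1) has a stationary solution $\boldsymbol w_t^*$ that is a function of the samples up to time $t$. Every trajectory with an integrable start independent of the later samples satisfies $\mathbb E\|\boldsymbol w_t-\boldsymbol w_t^*\|\to0$. The convergence is uniform over deterministic starts in a bounded set.
3) Let $\boldsymbol w_0=\boldsymbol 0$ and $\gamma>0$. There are $C,c>0$ such that, for all $t\ge0$ and $n\ge1$, with probability at least $1-Ce^{-cn}$,
$$
\|\boldsymbol w_t\|\le\gamma n\quad\text{and}\quad\sum_{s=t+1}^{t+n}(\ell_s-\iota_s)\ge(\lambda-H-\gamma)n .
$$

*Proof:* See Appendix A.

The next lemma shows that the false candidate is spread out, even when the previous state is known.

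*Lemma 2:* Let Assumptions 1 and 2 hold. Fix $\boldsymbol v\in\mathbb R^J$, draw one sample $(\boldsymbol\chi,y)$, and let $\tilde{\boldsymbol v}=T^{-1}_{\boldsymbol\chi,1-y}(T_{\boldsymbol\chi,y}(\boldsymbol v))$. Then every measurable $\varphi\ge0$ satisfies

$$
\mathbb E\,\varphi(\tilde{\boldsymbol v})\le4p_{\max}\beta^{-J}\int_{\mathbb R^J}\varphi. \tag{6}
$$

*Proof:* See Appendix B.

*Theorem 1:* Under Assumption 1, there is a number $\mathcal E\ge\max\{H-\lambda,0\}$ such that
$$\mathsf H(Y_k\,|\,\boldsymbol w_I^*,\mathcal X_I)=k\mathcal E\qquad\text{for every }k\ge1 .$$
If Assumption 2 also holds, then

$$
\mathcal E=\max\{H-\lambda,0\}. \tag{7}
$$

In that case, the conditional law of $\boldsymbol w_I^*$ given $\mathcal X_I$ is almost surely absolutely continuous if $\lambda<H$, and almost surely singular if $\lambda>H$.

*Proof:* See Appendix C.

Since $\mathsf H(Y_k|\mathcal X_I)=kH$, the leakage under both assumptions is exactly $k\min\{H,\lambda\}$. Contraction is usually regarded as forgetting, yet here more contraction means more leakage. Older labels are the only noise that hides a recent label, and contraction shrinks this noise.

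To state the precision needed by the attack, define

$$
\Lambda=\ln\frac1\theta+\frac12\ln\Big(1+\big((\theta/a)^2-1\big)\|\Sigma\|\Big), \tag{8}
$$

where $\|\Sigma\|$ is the spectral norm.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $\lambda>H$. There are constants $C_1$ and $C$ with the following property. Let $1\le k\le I$ and $0<\epsilon\le1/2$, and suppose that

$$
\|\hat{\boldsymbol w}-\boldsymbol w_I\|\le(\epsilon/k)^Ce^{-\Lambda k}. \tag{9}
$$

Then Algorithm 1 with $n=\lceil C_1\ln(k/\epsilon)\rceil$ outputs $Y_k$ with probability at least $1-\epsilon$. It uses at most $(k/\epsilon)^C$ operations.

*Proof:* See Appendix D.

By Lemma 1, $\boldsymbol w_I$ has uniformly exponential tails. Hence $\Lambda k/\ln2+O(\log(k/\epsilon))$ bits per coordinate suffice, and $k=I$ recovers the entire history. The exponent $C$ depends on the model and on the gap $\lambda-H$. We do not claim that the policy is fast near the threshold.

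For the converse, we model precision $\delta$ by subtractively dithered rounding. That is, $\hat{\boldsymbol w}=\boldsymbol w_I+\delta\boldsymbol u$, where $\boldsymbol u$ is independent and uniform on $[-\frac12,\frac12]^J$. Let $d_I=\mathbb E\|\boldsymbol w_I-\boldsymbol w_I^*\|$. By Lemma 1, $d_I\to0$, and the Lipschitz bound gives $d_I\le C\theta^I$.

*Theorem 3:* Let Assumption 1 hold and let $\tau=\sqrt J\,d_I/\delta\le1/2$. For every $1\le k\le I$,

$$
\mathsf H(Y_k\,|\,\hat{\boldsymbol w},\boldsymbol\chi_1,\dots,\boldsymbol\chi_I)\ge k(H-\lambda-\tau\ln2)-h_2(\tau). \tag{10}
$$

Consequently, the expected fraction $\bar p$ of errors made by any estimator of $Y_k$ satisfies
$$h_2(\bar p)\ge H-\lambda-\tau\ln2-h_2(\tau).$$

*Proof:* See Appendix E.

Theorems 2 and 3 show that the threshold is sharp. Under both assumptions, fix $k$ and a precision fine enough for (9), and let $I$ grow. If $\lambda>H$, all $k$ labels are recovered with probability at least $1-\epsilon$. If $\lambda<H$, the error fraction stays above a positive constant that depends on neither $k$ nor the precision.

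The precision in (9) is also close to necessary when $\theta<1$. Flipping $y_{I-j}$ moves $\boldsymbol w_I$ by at most $\eta\theta^j$. It therefore changes the law of $\hat{\boldsymbol w}$ by at most $\sqrt J\eta\theta^j/\delta$ in total variation. So the rate $\Lambda$ cannot be replaced by any number below $\ln(1/\theta)$, and $\Lambda\to\ln(1/\theta)$ as $\eta\to0$.

## V. Examples

All statements in this section are analytical, and no simulations are used. From (2) and $0<\sigma'\le1/4$,

$$
J\ln\frac1\theta<\lambda\le J\ln\frac1\theta+\ln\frac\theta a. \tag{11}
$$

*Number of features:* Let $\theta<1$. Under Assumptions 1 and 2, the history is exposed whenever $J\ge H/\ln(1/\theta)$. Theorem 3 protects it whenever $J<(H-\ln(\theta/a))/\ln(1/\theta)$. These two values merge as $\eta\to0$.

For instance, the data set used in [1] has ratings for about $6.3\%$ of its user–movie pairs. A request rate of $6.3\%$ gives $H\le h_2(0.063)<0.236$. With $19$ continuous features, $\theta=0.987$ is then above the threshold for every admissible step size.

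*No weight decay:* Let $\theta=1$. Theorem 3 protects the labels whenever $\eta<4(1-e^{-H})$, including for binary genre features scaled to the unit ball.

The exposed phase also occurs for $\theta=1$. Suppose that the features have a symmetric bounded density and that $q(1|\boldsymbol\chi)\equiv p$. The update depends on a sample only through $(2y-1)\boldsymbol\chi$, whose law does not depend on $p$. Hence $\lambda>0$ does not depend on $p$ either. At every admissible step size, users with $h_2(p)<\lambda$ are exposed, so those who request least are at risk.

*Exact minimization:* Suppose instead that the user uploads $Jb$ bits that depend symmetrically on the samples, such as a rounded minimizer of the training loss. Given the features, the labels are independent. The amounts of information about $\lfloor I/k\rfloor$ disjoint blocks of $k$ labels therefore sum to at most $Jb\ln2$, and they are equal by symmetry. The leakage about $Y_k$ is thus at most $Jb\ln2/\lfloor I/k\rfloor$, which vanishes as $I$ grows. The threshold is a property of the online solver.

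## VI. Conclusions

We have determined what a constant-step, one-pass preference learner reveals about its requests when the samples are i.i.d. and the features and their order are public. For features with a bounded density, the steady-state leakage per label is $\min\{H,\lambda\}$. Above the threshold $\lambda=H$, the history can be recovered in polynomial time from linearly many bits. Below it, the recent labels of a long history keep positive entropy at every fixed precision, for discrete features as well. We have not treated the adaptive learning rates and $\ell_1$ term of the full FTRL-Proximal algorithm, hidden sample orders, or the attack for discrete features.

## Appendix A. Proof of Lemma 1

*Part 1.* Let $\xi>0$ be the least eigenvalue of $\Sigma$. Write $T=T_{\boldsymbol\chi,y}$ and $m=\boldsymbol w^T\boldsymbol\chi$. For either sign of $m$,
$$(q(1|\boldsymbol\chi)-\sigma(m))m\le|m|\sigma(-|m|)-q_0|m|\le1-q_0|m|.$$
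Moreover, $\mathbb E|m|\ge\mathbb Em^2/\|\boldsymbol w\|\ge\xi\|\boldsymbol w\|$ for $\boldsymbol w\ne\boldsymbol 0$. Expanding the square gives
$$\mathbb E\|T\boldsymbol w\|^2\le\|\boldsymbol w\|^2+c_2-c_1\|\boldsymbol w\|,$$
with $c_1=2\theta\eta q_0\xi$ and $c_2=2\eta+\eta^2$.

Let $U_R(\boldsymbol w)=\sqrt{R^2+\|\boldsymbol w\|^2}$. Concavity of the square root gives

$$
\mathbb EU_R(T\boldsymbol w)-U_R(\boldsymbol w)\le\frac{c_2-c_1\|\boldsymbol w\|}{2U_R(\boldsymbol w)}\le\frac{c_2}{2R}-\frac{c_1}3\mathbf 1\{\|\boldsymbol w\|>R\}. \tag{12}
$$

Since $\|T\boldsymbol w-\theta\boldsymbol w\|\le\eta$, the variable $U_R(T\boldsymbol w)$ lies in an interval of length $2\eta$. Fix $R\ge3c_2/c_1$. By Hoeffding's lemma, for small $\kappa$ there is $\varrho<1$ with
$$\mathbb Ee^{\kappa U_R(T\boldsymbol w)}\le\varrho\, e^{\kappa U_R(\boldsymbol w)}+C\qquad\text{for all }\boldsymbol w .$$
Iterating this proves Part 1.

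*Part 2.* Run two trajectories on the same samples from starts of norm at most $r$. Their difference obeys
$$\Delta_t=(\theta\,\mathrm{Id}-\eta\bar\sigma_t\boldsymbol\chi_t\boldsymbol\chi_t^T)\Delta_{t-1},$$
where $\bar\sigma_t\in(0,1/4]$ is a secant slope of $\sigma$. Since $\eta/4<\theta\le1$,
$$\|\Delta_t\|^2\le\|\Delta_{t-1}\|^2-\theta\eta\bar\sigma_t(\boldsymbol\chi_t^T\Delta_{t-1})^2 .$$
In particular, $\|\Delta_t\|\le2r$.

If both states at time $t-1$ have norm at most $R$, then $\bar\sigma_t\ge\sigma'(R)$. Put $c_R=\theta\eta\xi\sigma'(R)\in(0,1)$. Part 1 then gives
$$\mathbb E\|\Delta_t\|^2\le(1-c_R)\,\mathbb E\|\Delta_{t-1}\|^2+8c_RCr^2e^{\kappa(r-R)}.$$
Letting $t\to\infty$ and then $R\to\infty$ shows that $\mathbb E\|\Delta_t\|^2\to0$, uniformly over these starts.

Since $\|\Delta_t\|\le\|\Delta_0\|$, truncation extends this to $L^1$ convergence, uniformly over uniformly integrable random starts independent of the later samples. By Part 1, the states at time $t$ of trajectories started from $\boldsymbol 0$ at times $s\to-\infty$ are therefore Cauchy in $L^1$. Their limit $\boldsymbol w_t^*$ is stationary, integrable and solves (1). Comparing any other trajectory with it proves Part 2.

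*Part 3.* The bound on $\|\boldsymbol w_t\|$ follows from Part 1. Fix a small $\gamma'>0$, and let $N_R$ count the times $s\in[t,t+n-1]$ with $\|\boldsymbol w_s\|>R$. Summing (12) gives
$$\frac{c_1}3N_R\le U_R(\boldsymbol w_t)+\frac{c_2n}{2R}+M_n,$$
where $M_n$ is a martingale with increments bounded by $2\eta$. Choose $R$ large. By Part 1 and Azuma's inequality, $N_R\le\gamma'n$ except with probability $Ce^{-cn}$.

Let $P$ be the transition operator of (1), and let $g(\boldsymbol w)=\mathbb E\ell(\boldsymbol w,\boldsymbol\chi_1)-H$. This function is bounded and Lipschitz. By Part 2, there is $N$ such that $P^Ng\ge\lambda-H-\gamma'$ on the ball of radius $R$.

Put $G=\sum_{j<N}P^jg$, so that $g=G-PG+P^Ng$. The conditional mean of $\ell_s-\iota_s$ given the past is $g(\boldsymbol w_{s-1})$. Therefore,
$$
\sum_{s=t+1}^{t+n}(\ell_s-\iota_s)=\sum_{s=t}^{t+n-1}P^Ng(\boldsymbol w_s)+G(\boldsymbol w_t)-G(\boldsymbol w_{t+n})+M_n',
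$$
where $M_n'$ is a martingale with bounded increments. Apply Azuma's inequality and the bound on $N_R$. Except with probability $Ce^{-cn}$, the sum is at least $(\lambda-H-C'\gamma')n$, where $C'$ depends only on $\sup|g|$. Taking $\gamma'=\gamma/C'$ finishes the proof. ∎

## Appendix B. Proof of Lemma 2

Fix $y$ and put $s=2y-1$. The definition of $\tilde{\boldsymbol v}$ is equivalent to
$$\tilde{\boldsymbol v}-\boldsymbol v=\beta\big[s+\sigma(\tilde{\boldsymbol v}^T\boldsymbol\chi)-\sigma(\boldsymbol v^T\boldsymbol\chi)\big]\boldsymbol\chi .$$
Write $\boldsymbol\chi=r\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$ and $0<r\le1$. Then $\tilde{\boldsymbol v}=\boldsymbol v+sz\boldsymbol\omega$ for a scalar $z$. With $m=s\boldsymbol v^T\boldsymbol\omega$, the identity $\sigma(-x)=1-\sigma(x)$ gives
$$
z=F(r,z):=\beta r\big[1+\sigma(r(m+z))-\sigma(rm)\big].
$$
Since $F>0$, we have $z>0$, and hence $z\ge\beta r$. Also $0\le\partial_zF\le\beta/4<1$.

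Put $x_1=rm$ and $x_2=r(m+z)>x_1$. Since $1/\sigma'(x)=2+2\cosh x\ge4+x^2\ge4|x|$, we have $|x\sigma'(x)|\le1/4$. Thus
$$
\partial_rF=\beta\big[1+\sigma(x_2)-\sigma(x_1)+x_2\sigma'(x_2)-x_1\sigma'(x_1)\big]\ge\beta/2 .
$$
Along each ray, $z$ is therefore increasing in $r$ with $dz/dr\ge\beta/2$, and
$$r^{J-1}dr\le2\beta^{-J}z^{J-1}dz .$$
Integrating in polar coordinates bounds the contribution of this $y$ by $2p_{\max}\beta^{-J}\int\varphi$. Summing over both labels gives (6). ∎

## Appendix C. Proof of Theorem 1

We will use the following continuity bound. If $Y$ takes at most $2^k$ values and $\Pr(V\ne V')\le\tau\le1/2$, then for any side information $\mathcal X$,

$$
\big|\mathsf H(Y|V,\mathcal X)-\mathsf H(Y|V',\mathcal X)\big|\le\tau k\ln2+h_2(\tau). \tag{13}
$$

To see this, condition also on the indicator of $V=V'$. This lowers each entropy by between $0$ and $h_2(\tau)$. The two resulting entropies agree on $\{V=V'\}$, and the complement contributes between $0$ and $\tau k\ln2$ to each.

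*Step 1: Chain rule.* Let $\mathcal E=\mathsf H(y_0|\boldsymbol w_0^*,\mathcal X_0)$. Given the samples after time $t$, the vectors $\boldsymbol w_I^*$ and $\boldsymbol w_t^*$ determine each other. Those samples are independent of everything up to time $t$. Revealing labels from the newest to the oldest therefore gives
$$
\mathsf H(Y_k|\boldsymbol w_I^*,\mathcal X_I)=\sum_{t=I-k+1}^I\mathsf H(y_t|\boldsymbol w_t^*,\mathcal X_t)=k\mathcal E .
$$

*Step 2: Lower bound.* Let $\boldsymbol v_t$ follow (1) from an independent start $\boldsymbol v_0$, uniform on $[0,1]^J$. Write $\mathsf h$ for differential entropy. A change of variables gives
$$\mathsf h(\boldsymbol v_n|y_1,\dots,y_n,\mathcal X_n)=-\sum_{t=1}^n\mathbb E\ell(\boldsymbol v_{t-1},\boldsymbol\chi_t)=-n\lambda+o(n),$$
where the last step uses Lemma 1. Since $\|\boldsymbol v_n\|\le\sqrt J+\eta n$, we also have $\mathsf h(\boldsymbol v_n|\mathcal X_n)\le O(\log n)$. So, given the features, $\boldsymbol v_n$ carries at most $n\lambda+o(n)$ nats about $y_1,\dots,y_n$. The chain rule of Step 1 yields
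$$
\sum_{t=1}^n\mathsf H(y_t|\boldsymbol v_t,\mathcal X_t)\ge n(H-\lambda)-o(n).
$$

Let $Q$ be a finite quantizer whose cell boundaries have probability zero under the law of $\boldsymbol w_0^*$. Lemma 1 gives $\Pr(Q(\boldsymbol v_t)\ne Q(\boldsymbol w_t^*))\to0$. By (13) and stationarity,
$$\mathsf H(y_t|\boldsymbol v_t,\mathcal X_t)\le\mathsf H(y_t|Q(\boldsymbol v_t),\mathcal X_t)\to\mathsf H(y_0|Q(\boldsymbol w_0^*),\mathcal X_0).$$
The limit is thus at least $H-\lambda$. Now refine $Q$ along a sequence that generates the Borel sets. Martingale convergence gives $\mathcal E\ge H-\lambda$.

*Step 3: Pure type.* From here on, let Assumption 2 hold. Let $\mu_t$ be the conditional law of $\boldsymbol w_t^*$ given $\mathcal X_t$. Let $S_t$ be the set of points $\boldsymbol v$ at which
$$\limsup_{j\to\infty}j^J\mu_t(B(\boldsymbol v,1/j))=\infty .$$
By the differentiation theorem for measures, $S_t$ is Lebesgue-null, and $\mu_t$ is absolutely continuous off $S_t$.

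If $\boldsymbol w_0^*\in S_0$, then $\boldsymbol w_1^*$ lies in $T_{\boldsymbol\chi_1,0}S_0\cup T_{\boldsymbol\chi_1,1}S_0$. This is a null set determined by $\mathcal X_1$. Hence $\{\boldsymbol w_0^*\in S_0\}\subseteq\{\boldsymbol w_1^*\in S_1\}$ almost surely. These events have equal probability, so they are almost surely shift invariant. By ergodicity of the i.i.d. samples, their probability is zero or one. Thus $\mu_0$ is almost surely singular or almost surely absolutely continuous.

*Step 4: Singular case.* The true candidate $\boldsymbol w_0^*$ lies in $S_0$. Condition on the samples up to time $0$ and apply Lemma 2 with $\varphi=\mathbf 1_{S_0}$. The false candidate almost surely lies outside $S_0$. Hence $\boldsymbol w_1^*$ and $\mathcal X_1$ determine $y_1$, and $\mathcal E=0$. Step 2 then forces $\lambda\ge H$.

*Step 5: Absolutely continuous case.* Let $f_t$ be the density of $\mu_t$, and let $\phi_t=\ln f_t(\boldsymbol w_t^*)$. This is a stationary and almost surely finite sequence. We have
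$$
f_1(\boldsymbol v)=\sum_yq(y|\boldsymbol\chi_1)\,f_0(\boldsymbol v^y)\,e^{\ell(\boldsymbol v^y,\boldsymbol\chi_1)},\qquad\boldsymbol v^y=T^{-1}_{\boldsymbol\chi_1,y}(\boldsymbol v).
$$
By Bayes' rule, the posterior probability $\pi_1$ of the true label given $(\boldsymbol w_1^*,\mathcal X_1)$ satisfies
$$-\ln\pi_1=\iota_1-\ell(\boldsymbol w_0^*,\boldsymbol\chi_1)+\phi_1-\phi_0 .$$
The left side is nonnegative with mean $\mathcal E\le\ln2$, so $\phi_1-\phi_0$ is integrable. By Birkhoff's theorem, $(\phi_n-\phi_0)/n$ converges to $\mathbb E(\phi_1-\phi_0)$. By stationarity, it also converges to zero in probability. Taking expectations now gives $\mathcal E=H-\lambda$, which forces $\lambda\le H$.

Steps 4 and 5 together prove (7) and the statement on the type of $\mu_I$. ∎

## Appendix D. Proof of Theorem 2

*Step 1: Exact candidates.* Put $\gamma=\min\{\lambda-H,1\}/5$, and fix $t\in\{I-k+1,\dots,I\}$.

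If $t-1\ge n$, keep only the true labels in (4). By Lemma 1, except with probability $Ce^{-cn}$,

$$
\ln Z_{t-1}(\boldsymbol w_{t-1})\ge\ln c_J+3\gamma n. \tag{14}
$$

If $t-1<n$, then (5) gives $Z_{t-1}(\boldsymbol w_{t-1})\ge2^{-n}e^{2nJ}c_J\ge c_Je^n$, so (14) always holds.

Let $\tilde{\boldsymbol v}_t=T^{-1}_{\boldsymbol\chi_t,1-y_t}(\boldsymbol w_t)$. Condition on the samples before time $t$ and apply Lemma 2 with $\varphi=Z_{t-1}$. This gives $\mathbb EZ_{t-1}(\tilde{\boldsymbol v}_t)\le4p_{\max}\beta^{-J}$. By Markov's inequality, $\ln Z_{t-1}(\tilde{\boldsymbol v}_t)\le\gamma n$ except with probability $Ce^{-\gamma n}$.

Take $C_1$ large and use a union bound. With probability at least $1-\epsilon/2$, the true log-score exceeds the false one by more than $2$ at all $k$ times.

The logarithm of each summand in (4) or (5) is Lipschitz in $\boldsymbol v$, with constant at most $Cna^{-n}$ or $e^{2n}$, respectively. Hence $\ln Z_{t-1}$ is $e^{C_2n}$-Lipschitz for some constant $C_2$. On the event above, the decision at time $t$ is therefore correct whenever

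$$
\|\hat{\boldsymbol v}_t-\boldsymbol w_t\|\le ae^{-C_2n}. \tag{15}
$$

*Step 2: Backward Jacobians.* Let $A_t=A(\boldsymbol w_{t-1},\boldsymbol\chi_t)$. Then $A_t^{-1}=\theta^{-1}(\mathrm{Id}+b_t\boldsymbol\chi_t\boldsymbol\chi_t^T)$ with $0\le b_t\le\theta/a-1$. Consequently,
$$\|A_t^{-1}\boldsymbol x\|^2\le\theta^{-2}\Big[\|\boldsymbol x\|^2+\big((\theta/a)^2-1\big)(\boldsymbol\chi_t^T\boldsymbol x)^2\Big].$$
If $\boldsymbol x$ depends only on earlier samples, the conditional mean of the right side is at most $e^{2\Lambda}\|\boldsymbol x\|^2$.

Let $B_{s,t}=A_{s+1}^{-1}\cdots A_t^{-1}$ and $B_{s,s}=\mathrm{Id}$. Applying the last bound to each column of $B_{s,t}^T=A_t^{-1}\cdots A_{s+1}^{-1}$ gives
$$\mathbb E\|B_{s,t}\|_F^2\le Je^{2\Lambda(t-s)} .$$
Put $M=k\sqrt{2J/\epsilon}$. There are at most $k^2$ pairs $s<t$ in $[I-k,I]$. By Markov's inequality, with probability at least $1-\epsilon/2$,

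$$
\|B_{s,t}\|\le Me^{\Lambda(t-s)}\qquad\text{for all }I-k\le s\le t\le I. \tag{16}
$$

*Step 3: Error propagation.* Run $\hat{\boldsymbol w}$ backwards with the true labels, and let $\boldsymbol e_t$ be its deviation from $\boldsymbol w_t$. Let $\delta$ denote the right side of (9), so that $\|\boldsymbol e_I\|\le\delta$. Taylor's theorem gives $\boldsymbol e_{t-1}=A_t^{-1}\boldsymbol e_t+\boldsymbol r_t$ with $\|\boldsymbol r_t\|\le C_3\|\boldsymbol e_t\|^2$. Thus
$$
\boldsymbol e_s=B_{s,I}\boldsymbol e_I+\sum_{t=s+1}^IB_{s,t-1}\boldsymbol r_t .
$$

We claim that $\|\boldsymbol e_s\|\le2M\delta e^{\Lambda(I-s)}$ for $I-k\le s\le I$ on the event (16). If this holds at all later times, then
$$
\|\boldsymbol e_s\|\le M\delta e^{\Lambda(I-s)}\big(1+4C_3kM^2\delta e^{\Lambda k}\big).
$$
Since $\delta e^{\Lambda k}=(\epsilon/k)^C$ and $k/\epsilon\ge2$, the bracket is at most $2$ when $C$ is large. The claim follows by backward induction.

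Enlarging $C$ if needed, we also have $2M(\epsilon/k)^C\le ae^{-C_2n}$. On the intersection of the events of Steps 1 and 2, a second backward induction shows that (15) holds and $\hat y_t=y_t$ at all $k$ times. This intersection has probability at least $1-\epsilon$. The operation count follows from Section III-C and $2^n\le2(k/\epsilon)^{C_1}$. ∎

## Appendix E. Proof of Theorem 3

Given all the samples, the laws of $\boldsymbol w_I+\delta\boldsymbol u$ and $\boldsymbol w_I^*+\delta\boldsymbol u$ differ in total variation by at most $\sqrt J\|\boldsymbol w_I-\boldsymbol w_I^*\|/\delta$. A maximal coupling therefore gives versions $\hat{\boldsymbol w}$ and $\hat{\boldsymbol w}^*$ that differ with probability at most $\tau$.

By data processing and Theorem 1,
$$\mathsf H(Y_k|\hat{\boldsymbol w}^*,\mathcal X_I)\ge\mathsf H(Y_k|\boldsymbol w_I^*,\mathcal X_I)\ge k(H-\lambda).$$
Applying (13), and then dropping the features before time $1$ from the conditioning, gives (10).

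Finally, subadditivity of entropy, the binary Fano inequality and concavity of $h_2$ bound the left side of (10) by $kh_2(\bar p)$. Dividing by $k$ gives the last claim. ∎

## References

[1] Y. Jiang, Y. Wu, F.-C. Zheng, M. Bennis, and X. You, "Federated learning based content popularity prediction in fog radio access networks," *IEEE Trans. Wireless Commun.*, doi: 10.1109/TWC.2021.3124586.

[2] Y. Jiang, M. Ma, M. Bennis, F.-C. Zheng, and X. You, "User preference learning-based edge caching for fog radio access network," *IEEE Trans. Commun.*, vol. 67, no. 2, 2019.

[3] H. B. McMahan, "Follow-the-regularized-leader and mirror descent: Equivalence theorems and L1 regularization," in *Proc. AISTATS*, 2011.

[4] I. Dinur and K. Nissim, "Revealing information while preserving privacy," in *Proc. PODS*, 2003.

[5] S. P. Kasiviswanathan, M. Rudelson, and A. Smith, "The power of linear reconstruction attacks," in *Proc. SODA*, 2013.

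[6] B. Balle, G. Cherubin, and J. Hayes, "Reconstructing training data with informed adversaries," in *Proc. IEEE Symp. Security and Privacy*, 2022.

[7] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, no. 1, 1985.

[8] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

[9] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *Proc. FOCS*, 2018.

[10] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *Proc. ASIACRYPT*, 2011.

[11] A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "Fractal structure and generalization properties of stochastic optimization algorithms," in *Proc. NeurIPS*, 2021.

[12] Y. Peres, K. Simon, and B. Solomyak, "Absolute continuity for random iterated function systems with overlaps," *J. London Math. Soc.*, vol. 74, 2006.

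[13] T. Jordan, M. Pollicott, and K. Simon, "Hausdorff dimension for randomly perturbed self affine attractors," *Commun. Math. Phys.*, vol. 270, 2007.

[14] F. Ledrappier and L.-S. Young, "Dimension formula for random transformations," *Commun. Math. Phys.*, vol. 117, 1988.

[15] D. Ruelle, "Positivity of entropy production in nonequilibrium statistical mechanics," *J. Stat. Phys.*, vol. 85, 1996.

[16] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Commun. Pure Appl. Math.*, vol. 62, 2009.

[17] R. M. Fano, "A heuristic discussion of probabilistic decoding," *IEEE Trans. Inf. Theory*, vol. 9, no. 2, 1963.

[18] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Review*, vol. 41, no. 1, 1999.

[19] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, 1982.
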